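\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{op}[theorem]{Open Problem}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\one}{\mathbf{1}}

\title{Preferential attachment with hidden types:\\ minimax estimation of Lipschitz kernels under a separation condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a preferential attachment network in which each node brings one edge and has a hidden type, and types interact through an unknown kernel. The order of arrival is observed. We assume that the log-kernel is Lipschitz on a $d$-dimensional space, that there is no condensation, and that finitely many rooted tree densities separate the types quantitatively. If every type has power-law exponent at most $\tau$, we estimate the kernel in polynomial time at rate $n^{-1/(2d+2\tau)}$, using a block model whose number of communities is chosen from the data. We prove that this rate is minimax optimal once the constants in the assumptions are large enough. With observed types the corresponding rate is $n^{-1/(2d+2)}$.
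\end{abstract}

\section{Introduction}

The nodes of a real network seldom fall into a few homogeneous groups. A block model is better viewed as a histogram of an interaction kernel on a space of hidden types \cite{BC09,WO13}. For the stochastic blockmodel (SBM) this view led to graphon estimation, where the optimal rates and the right number of blocks are well understood \cite{GLZ15,KTV17}.

That theory leaves out two common features of networks.
\begin{itemize}
\item \emph{Bounded average degree.} General consistency results need the average degree to diverge \cite{BCCG,KTV17}. At bounded degree, Abbe, Li and Sly \cite{ALS} learn the part of a graphon whose eigenvalues pass a Kesten--Stigum condition.
\item \emph{Growth.} In a graphon model the edges are independent given the types. In a growing network, each edge changes the law of all later ones.
\end{itemize}
Both features are present in Jordan's preferential attachment model with types in a compact metric space \cite{J13}. Its version with $K$ types is the \emph{block preferential attachment model} (BPAM). Guo, Tang and Tang \cite{GTT} proved that maximum likelihood is consistent for the BPAM when $K$ is fixed and the memberships are observed. For hidden memberships they asked for a feasible substitute for the marginal maximum likelihood estimate, for its consistency, and for a way to choose $K$.

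Other work on hidden memberships also keeps $K$ fixed. Hajek and Sankagiri \cite{HS18} study recovery with known parameters, and note that degree growth reveals the growth exponent of an early node. In a related model, Wang and Wang \cite{WW26} recover the communities of hubs from the degrees of their neighbours. Pham, Sheridan and Shimodaira \cite{PSS} fit individual node fitnesses by penalized likelihood. We know of no earlier rate, or lower bound, for estimating the kernel when the types are hidden and their number is unbounded.

This paper treats that nonparametric problem. Each node brings one edge, and the arrival order is observed. We consider Lipschitz log-kernels on a $d$-dimensional space, without condensation, whose types are separated by rooted tree densities. Let $\tau>3$ bound the power-law exponents of the types. We prove the following.
\begin{itemize}
\item A polynomial-time estimator has error $O(n^{-1/(2d+2\tau)})$, although the network is a forest with loops at its roots. The estimator is a BPAM. It selects $K$ from the data and does not need to know $\tau$.
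\item If the constants defining the class are large enough, no estimator has a better rate. There is no logarithmic gap between the two bounds.
\end{itemize}
With observed types the optimal rate is $n^{-1/(2d+2)}$. So hiding the types reduces the effective sample size from $n$ to $n^{(d+1)/(d+\tau)}$.

Here is the reason for the exponent. To locate a type within distance $h$, a node needs degree about $h^{-2}$. For the least popular types, only about $nh^{2(\tau-1)}$ nodes reach that degree. A histogram of mesh $h$ and accuracy $h$ needs $h^{-2d-2}$ edges. These two numbers agree at $h=n^{-1/(2d+2\tau)}$.

Both proofs must deal with the normalizing sums in the attachment rule, which couple all the nodes and can fluctuate by more than the target accuracy. For the upper bound we give each type its own clock. All dependence then passes through finitely many Lipschitz functions, over which we take a union bound. For the lower bound we decouple the types by auxiliary variables, and use an inequality on forests that charges information only to nodes of high degree.

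The paper has three further sections.
\begin{itemize}
\item Section \ref{s2} gives the model, the estimator and the theorems, and reduces the theorems to six lemmas.
\item Section \ref{s3} illustrates the assumptions.
\item Section \ref{s4} discusses limitations and open problems.
\end{itemize}
The lemmas are proved in the appendices.

\section{Models and main results}\label{s2}

\subsection{Preferential attachment with hidden types}

A \emph{model} $\sM=(\cX,\pi,\gamma)$ consists of a compact metric space $(\cX,\rho)$, a probability measure $\pi$ on it, and a positive symmetric kernel $\gamma$. The types $X_1,X_2,\dots$ are i.i.d.\ with law $\pi$. Node $k$ attaches to a \emph{parent} $u_k\le k$. Let $\deg_k(v)$ be the degree of $v$ after step $k$, and let $\cF_k$ be generated by the types and parents of the first $k$ nodes. Put
\[
Z_k(x):=\sum_{v<k}\gamma(x,X_v)\deg_{k-1}(v)+\gamma(x,x).
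\]
The attachment rule is
\begin{equation}\label{eq:rule}
\PP(u_k=v\mid \cF_{k-1},X_k)=
\begin{cases}
\gamma(X_k,X_v)\deg_{k-1}(v)/Z_k(X_k), & v<k,\\
\gamma(X_k,X_k)/Z_k(X_k), & v=k.
\end{cases}
\end{equation}
For finite $\cX$ this is the BPAM of \cite{GTT}. We observe $u_1,\dots,u_n$ and nothing else.

It helps to think in terms of half-edges, each having the type of the node that carries it. Node $k$ arrives with one half-edge, called its \emph{own}. It \emph{chooses} one of the $2k-1$ half-edges present, giving weight $\gamma(X_k,y)$ to a half-edge of type $y$. The node carrying the chosen half-edge receives a new one. Given everything else, the chosen half-edge is uniform among those of $u_k$. The statistician can therefore simulate these choices, and we treat them as observed.

The law of the network does not change if we rename the types or multiply $\gamma$ by a constant. We use the matching version of the $\delta_1$ distance for graphons:
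\begin{equation}\label{eq:loss}
\delta(\sM,\sM'):=\inf_{\nu,\,b}\iint\big|\log\gamma(x,y)-\log\gamma'(x',y')-b\big|\,\nu(dx,dx')\,\nu(dy,dy'),
\end{equation}
where $b\in\mathbb R$ and $\nu$ is a coupling of $\pi$ and $\pi'$. Gluing couplings gives the triangle inequality.

Fix integers $d,r\ge1$ and reals $L>1$, $\tau>3$, and put $\theta_0:=1/(\tau-1)$. The class $\cM=\cM(d,r,L,\tau)$ consists of the models with the following three properties.
\begin{itemize}
\item[(A1)] \emph{Regularity.} $\cX$ has diameter at most $L$. For each $\eta\in(0,1]$ it has a Borel partition into at most $L\eta^{-d}$ sets of diameter at most $\eta$. The function $\log\gamma$ is bounded by $L$ in absolute value and is $L$-Lipschitz in each variable.
\item[(A2)] \emph{No condensation.} There are positive functions $Z$ and $\theta$ on $\cX$ with $\theta_0\le\theta\le1-1/L$ and
\begin{equation}\label{eq:fixed}
\theta(y)=\int\frac{\gamma(x,y)}{Z(x)}\,\pi(dx),\qquad Z(x)=\int\frac{\gamma(x,y)}{1-\theta(y)}\,\pi(dy).
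\end{equation}
\item[(A3)] \emph{Separation.} For a tree $F$ with root $o$, write $w^-$ for the parent of a vertex $w$, and set
\begin{equation}\label{eq:tF}
t_F(y):=\int\prod_{w\ne o}\frac{\gamma(x_w,x_{w^-})}{Z(x_w)}\,\pi(dx_w),\qquad x_o=y.
\end{equation}
Let $\Phi(y)$ be the vector of the $t_F(y)$ over all rooted trees with between $1$ and $r$ edges. Then $\rho(y,y')\le L\,|\Phi(y)-\Phi(y')|$ for all $y,y'\in\cX$.
\end{itemize}
Here and below $|\cdot|$ is the $\ell^1$ norm.

Equations \eqref{eq:fixed} describe the equilibrium found in \cite{J13}. The limiting number of half-edges per node, by type, is $p(dy):=\pi(dy)/(1-\theta(y))$. It has total mass $2$, since $\int\theta\,dp=\int(1-\theta)\,dp=1$. Nodes of type $y$ have power-law exponent $1+1/\theta(y)\le\tau$. Since $\theta$ has mean $1/2$ under $p/2$, the restriction $\tau>3$ loses nothing of interest.

The first coordinate of $\Phi$ is $\theta$. So for $r=1$, (A3) is the analogue of the strictly monotone degree condition for graphons \cite{BC09}. Larger $r$ allows equally popular types that attract different followers. The path densities are analogous to the iterated degrees of \cite{BCL11}, and tree densities are the invariants behind fractional isomorphism \cite{GR22}.

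\subsection{The estimator}\label{s22}

The late history is used to label the early nodes, and the early history is used to estimate the kernel. Let $n_i:=\lfloor e^{i-r}n\rfloor$ for $0\le i\le r$. A \emph{candidate} is a power of two $m$ with $(\log n)^{2d+2}\le m<n_0/2$. For each candidate put
\[
h:=m^{-1/(2d+2)},\qquad K:=\lceil h^{-d}\rceil,\qquad\text{so that } mh^2=h^{-2d}.
\]
\emph{Window $0$} consists of the steps in $(2m,n_0]$. For $1\le i\le r$, \emph{window $i$} consists of the steps in $(n_{i-1},n_i]$.

\medskip\noindent\textbf{Step 1: profiles.}
The \emph{family} of a node $v\le2m$ starts with its own half-edge alone. Whenever a member is chosen during window $0$, the new half-edge of $v$ joins the family. Let $D_v$ be the largest power of two not exceeding the final size of the family. The $D_v$ oldest members are the \emph{probes} of $v$.

Each probe is the root, at level $0$, of a tree. The children of a half-edge at level $i-1$ are the own half-edges of the nodes that choose it during window $i$. Let $\widehat\Phi_v$ be the vector whose $F$-coordinate is the number of injective root-preserving homomorphisms of $F$ into this tree, averaged over the probes of $v$. Round it coordinatewise to
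\[
\xi_v:=h\,\big\lfloor \min(\widehat\Phi_v,1)/h+U_v\big\rfloor,
\]
where the $U_v$ are independent and uniform on the unit cube.

\medskip\noindent\textbf{Step 2: memberships.}
Choose $K$ centres among $\xi_1,\dots,\xi_{2m}$ so that the sum of the distances to the nearest centre is within an absolute constant factor of its minimum. This takes polynomial time \cite{Arya}. Let $l_v$ be the smallest index of a centre nearest to $\xi_v$.

\medskip\noindent\textbf{Step 3: parameters.}
Let $\widehat\pi_j$ be the fraction of nodes $v\le m$ with $l_v=j$, and put
\[
M_{ij}:=\sum_{m<k\le 2m:\ u_k\le m}\frac{\one\{l_k=i,\ l_{u_k}=j\}}{\deg_{k-1}(u_k)},\qquad
\widehat R_{ij}:=\frac{M_{ij}}{\widehat\pi_j\sum_{j'}M_{ij'}} .
\]
Truncate $\widehat R_{ij}$ to $[e^{-2L},e^{2L}]$, and set it to $1$ if it is undefined. Define
\begin{equation}\label{eq:ghat}
\widehat g_{ij}:=\log\widehat R_{ij}+\sum_{j'}\widehat\pi_{j'}\log\frac{\widehat R_{j'i}}{\widehat R_{ij'}},\qquad
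\widehat\gamma_{ij}:=\exp\frac{\widehat g_{ij}+\widehat g_{ji}}2 .
\end{equation}

\medskip\noindent\textbf{Step 4: choice of $K$.}
Let $\widehat m$ be the largest candidate with
\[
s_m:=\frac1{2m}\sum_{v\le2m}D_v^{-1/2}\le h,
\]
or the smallest candidate if there is none. Let $\widehat h$ and $\widehat K$ be the corresponding values of $h$ and $K$. The estimator $\widehat\sM_n$ is the BPAM $(\widehat\pi,\widehat\gamma)$ computed with $m=\widehat m$. It uses $d,r,L$, but neither $\tau$ nor $\cX$.

\subsection{Theoretical results}

Write $\varepsilon_n:=n^{-1/(2d+2\tau)}$. ``With high probability'' means with probability tending to one as $n\to\infty$, uniformly over $\cM$.

\begin{theorem}\label{thm:upper}
There is $C=C(d,r,L,\tau)$ such that for $\sM\in\cM(d,r,L,\tau)$, with high probability,
\[
\delta(\widehat\sM_n,\sM)\le C\,\widehat h\qquad\text{and}\qquad\widehat h\le C\,\varepsilon_n .
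\]
Moreover, with high probability there are $x_1,\dots,x_{\widehat K}\in\cX$ with $\widehat m^{-1}\sum_{v\le2\widehat m}\rho(X_v,x_{l_v})\le C\,\widehat h$.
\end{theorem}

The next theorem shows that this rate cannot be improved, at any computational cost.

\begin{theorem}\label{thm:lower}
For each $d\ge1$ and $\tau>3$ there are $L_0,c>0$ with the following property. Let $r\ge d+2$ and $L\ge L_0$, and let $n$ be large. For every estimator $\widetilde\sM$ based on $u_1,\dots,u_n$, possibly randomized, there is $\sM\in\cM(d,r,L,\tau)$ under which
\[
\PP\big(\delta(\widetilde\sM,\sM)>c\,\varepsilon_n\big)\ge0.9 .
\]
The model $\sM$ can be taken to be a BPAM with $O(\varepsilon_n^{-d})$ communities.
\end{theorem}

For comparison we record the rate with observed types.

\begin{proposition}\label{prop:observed}
Suppose that $(\cX,\rho)$ is known and $X_1,\dots,X_n$ are also observed. Then some estimator has error $O(n^{-1/(2d+2)})$ with high probability on $\cM$, and Theorem \ref{thm:lower} holds with $n^{-1/(2d+2)}$ in place of $\varepsilon_n$.
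\end{proposition}

\subsection{Roadmap to the proofs}

From now on $n$ is large, and the positive constants $c,C$ depend only on $d,r,L,\tau$. By (A1), $ck\le Z_k\le Ck$. Given $\cF_{k-1}$, an existing half-edge of type $y$ is chosen at step $k$ with probability
\[
\lambda_k(y):=\int\frac{\gamma(x,y)}{Z_k(x)}\,\pi(dx).
\]
Both theorems use a quantitative and uniform form of Jordan's convergence theorem. Any polynomial rate is enough.

\begin{proposition}\label{prop:conv}
Let $e_k:=\sup_x|Z_k(x)/k-Z(x)|$. Under (A1) and (A2), $\EE e_k\le Ck^{-c}$. Consequently $\EE\sum_{k>m}e_k/k\le Cm^{-c}$, and $\sup_{k>m}e_k\to0$ in probability as $m\to\infty$, uniformly over $\cM$.
\end{proposition}

\begin{proof}
Partition $\cX$ into cells of diameter at most $\eta$, and keep the $J\le L\eta^{-d}$ cells of positive measure. Their masses satisfy $\pi_j\le p_j\le L\pi_j$. Let $N_j$ count the half-edges with type in cell $j$ after step $k$, and let $I_j\in\{0,1,2\}$ be its next increment. Put
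\[
w_j:=\frac{N_j+1}{kp_j},\qquad H_k:=\sum_jp_j(w_j-1-\log w_j)=\frac Jk-\sum_jp_j\log w_j .
\]
Then
\[
H_{k+1}-H_k\le\frac2k-\sum_jp_j\Big(\frac{I_j}{N_j+1}-\frac{I_j}{(N_j+1)^2}\Big).
\]
Since $N_j$ dominates a Binomial$(k,\pi_j)$ variable, $\EE(N_j+1)^{-i}\le2(k\pi_j)^{-i}$ for $i=1,2$. If $\bar\lambda_j$ is the $p$-average of $\lambda_{k+1}$ over cell $j$, then
\[
\pi_j+N_j(\bar\lambda_j-C\eta/k)\le\EE(I_j\mid\cF_k)\le C(\pi_j+N_j/k).
\]
Also $\sum_jp_j\bar\lambda_j=\int Z/Z_{k+1}\,d\pi$ by \eqref{eq:fixed}. These facts give
\begin{equation}\label{eq:drift}
k\,\EE(H_{k+1}-H_k)\le\EE\Big[2-\sum_j\frac{\pi_j}{w_j}-\int\frac{kZ}{Z_{k+1}}\,d\pi\Big]+C\Big(\eta+\frac Jk\Big).
\end{equation}
Let $\sum_y$ run over the types of the $2k$ half-edges. As $\pi_j/p_j$ is an average of $1-\theta$ over cell $j$,
\[
\int\frac{Z_{k+1}}{kZ}\,d\pi=\frac1k\sum_y\theta(y)+O\Big(\frac1k\Big),\qquad
\sum_j\pi_jw_j=\frac1k\sum_y(1-\theta(y))+O\Big(\eta+\frac Jk\Big).
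\]
The two main terms add up to $2$. Using $1/z\ge2-z$, the bracket in \eqref{eq:drift} is therefore at most $-\sum_j\pi_j(w_j+1/w_j-2)+C(\eta+J/k)$. Since $w+1/w-2\ge w-1-\log w$,
\[
\EE H_{k+1}\le\Big(1-\frac1{Lk}\Big)\EE H_k+\frac Ck\Big(\eta+\frac Jk\Big).
\]
Given $t$, take $\eta=t^{-1/(4d)}$ and iterate from $k=\lceil\sqrt t\,\rceil$, where $H_k\le J/k+2\log(2k)$. This gives $\EE H_t\le Ct^{-c}$. With $z=w-1-\log w$ we have $|w-1|\le C(z+\sqrt z)$, so $\EE\sum_j|N_j/t-p_j|\le Ct^{-c}$. The first claim follows from $e_{t+1}\le C(\eta+1/t+\sum_j|N_j/t-p_j|)$.

For the last claim, note that $|e_{k+1}-e_k|\le C/k$. Hence $e_k>\epsilon$ forces $\sum_{j\ge k}e_j/j\ge c\epsilon^2$.
\end{proof}

\paragraph{The upper bound.}
The first lemma concerns the memberships, and the second the parameters.

\begin{lemma}\label{lem:labels}
With high probability, the following hold for every candidate $m$.
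\begin{itemize}
\item[(a)] $s_m\le C(m/n)^{\theta_0/2}+h/2$.
\item[(b)] If $s_m\le h$, there are $x_1,\dots,x_K\in\cX$ with $\sum_{v\le2m}\rho(X_v,x_{l_v})\le Cmh$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:counts}
With high probability, the following hold for every candidate $m$ with $s_m\le h$, and the points $x_j$ above. The measure $\pi$ can be coupled, at mean distance at most $Ch$, with the measure giving mass $\widehat\pi_j$ to $x_j$. Moreover,
\[
\sum_{i,j}\widehat\pi_i\widehat\pi_j|\widehat R_{ij}-R_{ij}|\le Ch,\qquad\text{where } R_{ij}:=\frac{\gamma(x_i,x_j)}{\sum_{j'}\gamma(x_i,x_{j'})\widehat\pi_{j'}} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take a candidate $m$ within a factor two of $c_1n^{(d+1)/(d+\tau)}$. Then $(m/n)^{\theta_0/2}\le(2c_1)^{\theta_0/2}\varepsilon_n$, while $h\ge(2c_1)^{-1/(2d+2)}\varepsilon_n$. If $c_1$ is a small constant, Lemma \ref{lem:labels}(a) gives $s_m\le h$. Hence $\widehat m\ge m$ and $\widehat h\le C\varepsilon_n$, and both lemmas apply at $\widehat m$.

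We have $R_{ij}\in[e^{-2L},e^{2L}]$, and $\log R_{ij}=\log\gamma(x_i,x_j)-b_i$ for some numbers $b_i$. By symmetry of $\gamma$, formula \eqref{eq:ghat} with $R$ in place of $\widehat R$ returns $\log\gamma(x_i,x_j)-\bar b$, where $\bar b=\sum_j\widehat\pi_jb_j$. So Lemma \ref{lem:counts} gives
\[
\sum_{i,j}\widehat\pi_i\widehat\pi_j\big|\log\widehat\gamma_{ij}-\log\gamma(x_i,x_j)+\bar b\big|\le C\,\widehat h .
\]
Now use the coupling of Lemma \ref{lem:counts} in \eqref{eq:loss}, together with the Lipschitz property of $\log\gamma$. The last assertion is Lemma \ref{lem:labels}(b).
\end{proof}

\paragraph{The lower bound.}
Let $h>0$ be small. The type space consists of the \emph{grid} $\cG:=h\mathbb Z^d\cap[-1,1]^d$, with the maximum norm, and of \emph{anchors} $1,\dots,d+2$, each at distance $2$ from every other type. Anchor $i$ has mass $\pi_i$, and mass $\pi_0$ is spread uniformly on $\cG$. For $x,y\in\cG$ and anchors $i,j$, the base kernel is
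\begin{equation}\label{eq:base}
\gamma^0(x,y)=\Gamma_{00},\qquad\gamma^0(x,i)=\Gamma_{0i}+\langle\beta_i,x\rangle,\qquad\gamma^0(i,j)=\Gamma_{ij}.
\end{equation}
We use the same formulas for $x,y\in[-1,1]^d$.

As in lower bounds for deconvolution \cite{Fan91}, we perturb by functions with many vanishing moments. Fix an even integer $q\ge6(d+\tau)$, and let $\mathbf e$ be the first coordinate vector. Choose $S\asymp h^{-d}$ disjoint strings $\{x_a+jh\mathbf e:0\le j\le q\}$ in $\cG\cap[-\frac12,\frac12]^d$. Let $\psi_a(x_a+jh\mathbf e):=(-1)^j2^{-q}\binom qj$, and let $\psi_a$ vanish at all other types. Let $\omega$ be a symmetric $S\times S$ matrix with zero diagonal and entries $\pm1$ elsewhere. It has $N:=\binom S2$ free signs. For $\kappa\in(0,1]$ define
\[
\Delta(x,y):=\kappa h\sum_{a,b}\omega_{ab}\psi_a(x)\psi_b(y),\qquad\gamma^\omega:=\gamma^0(1+\Delta).
\]
Then $|\Delta|\le\kappa h$ and $\Delta(x,x)=0$. Summing against $\psi_a$ takes a $q$th finite difference. So for every $f$ that is smooth on the cube,
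\begin{equation}\label{eq:moments}
\sup_y\Big|\int\Delta(x,y)f(x)\,\pi(dx)\Big|\le h^{q+1}\sup|\partial_1^qf| .
\end{equation}
Write $\sM_\omega$, $\PP_\omega$ and $Z_k^\omega$ for the model, its law and its normalizers, with $\omega=0$ for the base model. Let $\Omega$ be the set of sign matrices with operator norm at most $3\sqrt S$. A uniformly random one has norm $(2+o(1))\sqrt S$ in probability \cite{FK81}, so $|\Omega|\ge2^{N-1}$. The constants below depend only on $d$ and $\tau$. In particular they do not depend on $\kappa$.

\begin{lemma}\label{lem:family}
The numbers $\pi_i,\Gamma_{ij}$, the vectors $\beta_i$ and a constant $L_0$ can be chosen so that, for all small $h$, $\sM_0$ and every $\sM_\omega$ lie in $\cM(d,d+2,L_0,\tau)$. These models have the same $Z$ and $\theta$, and $\theta=\theta_0$ on $\cG$.
\end{lemma}

\begin{lemma}\label{lem:ball}
There is $c_0>0$ such that, for fixed $\kappa$ and small $h$, every $\delta$-ball of radius $c_0\kappa h$ contains $\sM_\omega$ for at most $2^{N/2}$ sign matrices $\omega$.
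\end{lemma}

Now set $h=\varepsilon_n$ and $m:=nh^{2/\theta_0}=h^{-2d-2}$. Then $h^q\le n^{-3}$ and $N\asymp mh^2$. Put $\Delta_k:=\Delta(X_k,X_{u_k})$ and $\eta_k:=Z_k^\omega/Z_k^0-1$. Given $\cF_{k-1}$, step $k$ of $\PP_\omega$ has density $(1+\Delta_k)/(1+\eta_k(X_k))$ with respect to step $k$ of $\PP_0$. Let $\QQ_\omega$ be the law under which this density is instead $(1+\Delta_k)/c_k$, with normalizing constant
\begin{equation}\label{eq:ck}
c_k:=1+\int\eta_k\,d\pi=1+O(n^{-3}).
\end{equation}
The estimate follows from \eqref{eq:moments} with $f=1/Z_k^0$. Indeed, on the cube $Z_k^0$ is affine, of order $k$, and has slope $O(k)$.

\begin{lemma}\label{lem:normalizer}
For $\omega\in\Omega$ and every event $B\in\cF_n$, $\PP_\omega(B)\le\QQ_\omega(B)+0.02$.
\end{lemma}

The information in the network is controlled by a weighted count of hubs:
\[
W_k:=\sum_{v\le k:\ X_v\in\cG}\min\big(1,(h^2\deg_k(v))^{q/2}\big),\qquad T:=n\wedge\min\{k:W_k>C_1m\}.
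\]
We also give the statistician extra data. Under each of our laws, conditionally on $\cF_n$, let $E_1,\dots,E_n$ be independent exponential variables with rates $Z_k^0(X_k)$. Let $\cO$ record $T$ and, for each $k\le T$, the parent $u_k$, the variable $E_k$, and the type $X_k$ if it is an anchor. Positions within the grid stay hidden.

\begin{lemma}\label{lem:KL}
If the constant $C_1$ is large enough, then for every $\omega\in\Omega$:
\begin{itemize}
\item[(a)] $\PP_\omega(T<n)\le0.01$;
\item[(b)] the Kullback--Leibler divergence of the law of $\cO$ under $\QQ_\omega$ from its law under $\PP_0$ is at most $C\kappa^2N+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The class grows with $r$ and $L$, so it contains every $\sM_\omega$. Include in $\cO$ any independent randomness used by the estimator. The event $B_\omega:=\{T=n,\ \delta(\widetilde\sM,\sM_\omega)\le c_0\kappa h\}$ is then determined by $\cO$. By Lemma \ref{lem:ball}, the average of $\PP_0(B_\omega)$ over $\Omega$ is at most $2^{1-N/2}$.

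We use Fano's inequality in the form $Q(B)\log(1/P(B))\le\mathrm{KL}(Q\,\|\,P)+\log2$. Apply it to the pair $(\omega,\cO)$ with $\omega$ uniform on $\Omega$, where $\cO$ is drawn from $\QQ_\omega$ under $Q$ and from $\PP_0$ under $P$. Lemma \ref{lem:KL}(b) gives
\[
\frac1{|\Omega|}\sum_{\omega\in\Omega}\QQ_\omega(B_\omega)\le\frac{C\kappa^2N+1}{(N/2-1)\log2}\le0.05
\]
if $\kappa$ is a small constant. By Lemmas \ref{lem:normalizer} and \ref{lem:KL}(a), some $\omega$ satisfies $\PP_\omega(\delta(\widetilde\sM,\sM_\omega)\le c_0\kappa h)\le0.08$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:observed}]
For the upper bound take $m=\lfloor n/2\rfloor$, with $h$ and $K$ as in Section \ref{s22}. Fix a partition of $\cX$ into at most $K$ cells of diameter at most $Ch$, label each node by its cell, and run Step 3. The proof of Lemma \ref{lem:counts} applies with these fixed labels and no unstable nodes. Conclude as for Theorem \ref{thm:upper}.

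For the lower bound use the family $\sM_\omega$ with $h=n^{-1/(2d+2)}$. The one-step density of $\PP_\omega$ with respect to $\PP_0$ is within $3\kappa h$ of $1$. So the divergence on $\cF_n$ is at most $9\kappa^2nh^2\le C\kappa^2N$. Apply Lemma \ref{lem:ball} and Fano's inequality as above.
\end{proof}

\section{Examples}\label{s3}

\subsection{Block models}
A BPAM with positive parameters satisfies (A1) and (A2) for suitable constants, since the equilibrium exists \cite{J13} and $p_j(1-\theta_j)=\pi_j>0$. It satisfies (A3) for some $r$ and $L$ exactly when any two communities differ in some $t_F$. Distinct growth exponents $\theta_j$ are enough. The symmetric planted partition is excluded, because there $\theta\equiv1/2$ and every $t_F$ is constant.

\subsection{A continuum of types}
Let $\cX=[0,1]$ and let $\pi$ be arbitrary. Let $\gamma$ be continuously differentiable with $\partial_y\gamma>0$, and suppose that $\bar\theta:=\max\gamma/(2\min\gamma)<1$. Consider the functions $f$ with $0\le f\le1/(1-\bar\theta)$ and $\int f\,d\pi=2$. They form a weakly compact convex subset of $L^2(\pi)$. Put $Z_f(x)=\int\gamma(x,y)f(y)\,\pi(dy)$, and define $\theta_f\le\bar\theta$ from $Z_f$ as in \eqref{eq:fixed}. The map $f\mapsto1+\theta_ff$ is weakly continuous and preserves the set, so it has a fixed point. This gives (A2). Since $\theta'$ is bounded below by a positive constant, (A3) holds with $r=1$.

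If, say, $\theta\ge1/3$, we may take $d=1$ and $\tau=4$. The estimator then labels at least the first $cn^{2/5}$ nodes, uses at least $cn^{1/10}$ communities, and has error $O(n^{-1/10})$.

\section{Conclusion and discussion}\label{s4}

Under (A1)--(A3), the history of a network with one edge per node determines a nonparametric interaction kernel at a polynomial rate. For $r\ge d+2$ and large $L$, the exact rate is set by the dimension and by the power law of the least popular types.

Our estimator is feasible and consistent, and it comes with a rule for $K$. It does not maximize the marginal likelihood, and we prove nothing about that maximizer. The number $\widehat K$ is a resolution, not an estimate of a true number of communities. For a fixed number of well-separated communities we do not claim that our rate is optimal.

For smoother kernels, the counting argument of the introduction suggests a faster rate. Reaching it seems to require deconvolving the noise in the profiles.
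\begin{op}
For kernels of smoothness $s>1$, is the minimax rate $n^{-s/(2s+2d+2\tau-2)}$?
\end{op}

Theorem \ref{thm:lower} applies a fortiori when the arrival order is hidden, but our estimator uses that order.
\begin{op}
Can the rate $n^{-1/(2d+2\tau)}$ be attained on $\cM$ from the final unlabelled graph?
\end{op}

\appendix

\section{Proof of Lemma \ref{lem:labels}}\label{app:labels}

Fix a candidate $m$. Every event used in this appendix and the next fails with probability at most $Cm^{-c}$. The sum of these bounds over the candidates tends to zero. We repeatedly use the following consequence of the Azuma--Hoeffding inequality.
\begin{itemize}
\item[$(*)$] Take at most $\exp(Cmh^2)$ sums, each of at most $2m$ martingale differences bounded by $C$. With probability at least $1-2e^{-mh^2}$, all the sums are $O(mh)$.
\end{itemize}

\paragraph{One clock for each type.}
We combine the Athreya--Karlin embedding \cite{AK68} with a random time change \cite[Chapter 6]{EK86}. For $v\le2m$, let $\zeta_v$ consist of three independent parts: the vector $U_v$, a unit-rate Yule process $Y_v$ started from one individual, and a sequence of independent marked trees whose roots have type $X_v$. In such a tree, the children of an individual of type $y$ are the points $(x,s)$ of a Poisson process on $\cX\times(0,\infty)$ with intensity $\gamma(x,y)\,\pi(dx)\,ds$. Here $x$ is the type of the child and $s$ is its mark. The pairs $(X_v,\zeta_v)$ are i.i.d. Given the types, the $\zeta_v$ are independent of $u_1,\dots,u_{2m}$.

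After step $2m$ we run the network in continuous time. While $k-1$ nodes are present, a node with type in $dx$ arrives and chooses a given half-edge of type $y$ at rate $\gamma(x,y)\pi(dx)/Z_k(x)$. It arrives with a loop at rate $\gamma(x,x)\pi(dx)/Z_k(x)$. The total rate is one. So the jump chain follows \eqref{eq:rule}, and the holding times $E'_k$ are standard exponentials independent of it.

Let $a_t(x)$ be the integral of the current value of $1/Z_k(x)$, from the start of the current window to time $t$. We realize the chain as follows.
\begin{itemize}
\item In window $0$, the family of $v$ has size $Y_v\big(\int\gamma(x,X_v)a_t(x)\,\pi(dx)\big)$. At a jump, the chosen member and the type of the new node are drawn from their conditional laws with fresh randomness.
\item The probes of $v$ are identified with the roots of its first $D_v$ trees. In window $i\ge1$, a child $(x,s)$ of a half-edge at level $i-1$ arrives when $a_t(x)$ reaches $s$.
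\item All other arrivals use fresh randomness.
\end{itemize}
Between jumps, $a_t(x)$ grows at rate $1/Z_k(x)$. At each jump, the unexplored parts of the Poisson processes are again independent Poisson processes, and the Yule processes restart from their current sizes. So every transition has the required rate.

The final readings of the clocks are
\[
A_i(x):=\sum_{k\in\text{window }i}E'_k/Z_k(x),\qquad0\le i\le r .
\]
The family of $v$ has final size $Y_v(\int\gamma(x,X_v)A_0(x)\,\pi(dx))$. Its probe trees are obtained by deleting each individual $(x,s)$ at level $i$ with $s>A_i(x)$, together with its descendants, and cutting at depth $r$. Thus $D_v=D_v(A)$ and $\xi_v=\xi_v(A)$ are functions of $(X_v,\zeta_v)$ and $A=(A_0,\dots,A_r)$. The same recipe defines $D_v(A)$ and $\xi_v(A)$ for any deterministic $A\ge0$. For such an $A$ they are i.i.d.\ over $v$.

\paragraph{Brackets for the clocks.}
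Let $t_i$ be the sum of $1/k$ over window $i$. Then $t_0=\log(n/m)+O(1)$, and $t_i\to1$ for $i\ge1$. We have
\[
A_i-\frac{t_i}Z=\sum_kE'_k\Big(\frac1{Z_k}-\frac1{kZ}\Big)+\frac1Z\sum_k\frac{E'_k-1}k .
\]
By Proposition \ref{prop:conv} and a variance bound, the expected supremum norm of this function is at most $Cm^{-c}$. Also $\log A_i$ is $L$-Lipschitz. Fix a small constant $\epsilon_0$. With probability $1-O(m^{-c})$, $A$ lies in the set $\mathcal A$ of nonnegative tuples such that $\sup|A_i-t_i/Z|\le\epsilon_0$ and $A_i$ is $C(1+t_i)$-Lipschitz for each $i$.

For $B\ge1\ge\eta$, the $B$-Lipschitz functions within distance $1$ of a given function can be covered by $\exp(C(B/\eta)^d)$ uniform balls of radius $\eta$. This is the chaining bound of \cite{KT59}. To see it, record the function to precision $2^j\eta$ on a net of mesh $2^j\eta/B$, for each $j\ge0$. Each record has $O(1)$ possibilities given the records at level $j+1$, and the sizes of the nets sum to $O((B/\eta)^d)$.

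Since $\log n\le1/h$, we can therefore cover $\mathcal A$ by $\exp(Ch^{-2d})=\exp(Cmh^2)$ deterministic brackets $\{A:A^-\le A\le A^+\}$, each meeting $\mathcal A$, with $A^-\ge0$ and
\[
A_0^+-A_0^-\le h,\qquad A_i^+-A_i^-\le h^2\quad(1\le i\le r).
\]

\paragraph{Estimates for a fixed bracket.}
Write $D_v^\pm=D_v(A^\pm)$ and $\xi_v^\pm=\xi_v(A^\pm)$. Define $\Phi^\pm$ by \eqref{eq:tF}, replacing $1/Z(x_w)$ with $A_i^\pm(x_w)$ when $w$ has depth $i$. The difference $\Phi^\pm-\Phi$ has supremum norm and Lipschitz constant $O(\epsilon_0)$. Also $t_F\le1-1/L$, by integrating from the leaves. So for small $\epsilon_0$, $\Phi^-$ takes values in the unit cube and
\begin{equation}\label{eq:bilip}
\rho(y,y')/(2L)\le|\Phi^-(y)-\Phi^-(y')|\le C\rho(y,y').
\end{equation}

By the factorial moment formula for Poisson processes, the homomorphism counts of one tree pruned by $A^\pm$ have conditional mean $\Phi^\pm(X_v)$. Their variances are bounded, because the pruned tree is dominated by a Poisson Galton--Watson tree of depth $r$ with bounded mean. Given $X_v$, the trees are independent of $Y_v$. Hence
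\begin{equation}\label{eq:noise}
\EE|\xi_v^--\Phi^-(X_v)|\le C\big(h+\EE(D_v^-)^{-1/2}\big).
\end{equation}

Call $v$ \emph{stable} if $D_v^-=D_v^+$ and $\xi_v^-=\xi_v^+$. By monotonicity, $D_v(A)$ and $\xi_v(A)$ are then constant on the bracket. We claim that $v$ is unstable with probability at most $Ch$.

First, $Y_v(t)$ is geometric, so its probabilities decrease. The expected rate at which it jumps to a power of two is therefore
\[
\sum_{j\ge1}(2^j-1)\PP(Y_v(t)=2^j-1)\le2\sum_{j\ge1}\PP(2^{j-1}\le Y_v(t)<2^j)=2 .
\]
Thus $\PP(D_v^-\ne D_v^+)\le Ch$. Next, on the event $D_v^-=D_v^+$ the two unrounded profiles are ordered, and their conditional means differ by $O(h^2)$. Because of the uniform shift $U_v$, they round differently with probability $O(h^2)/h$. This proves the claim.

\paragraph{Conclusion.}
By $(*)$ and \eqref{eq:noise}, the following hold for all brackets at once: at most $Cmh$ nodes are unstable, and
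\[
\sum_{v\le2m}|\xi_v^--\Phi^-(X_v)|\le Cmh+C\sum_{v\le2m}(D_v^-)^{-1/2}.
\]
Take a bracket containing the realized clocks, and suppose that $s_m\le h$. Each unstable node contributes a bounded amount, so
\[
\sum_{v\le2m}|\xi_v-\Phi^-(X_v)|\le Cmh .
\]
By (A1) and \eqref{eq:bilip}, the set $\Phi^-(\cX)$ is covered by $K$ balls of radius $Ch$. Restricting the centres to data points at most doubles the optimal cost. So the centres $z_1,\dots,z_K$ of Step 2 satisfy $\sum_v|\Phi^-(X_v)-z_{l_v}|\le Cmh$. Let $x_j$ minimize $|\Phi^-(x)-z_j|$ over $\cX$. Then $\rho(X_v,x_{l_v})\le4L|\Phi^-(X_v)-z_{l_v}|$ by \eqref{eq:bilip}. This proves (b).

For (a), if $A\in\mathcal A$ then every Yule process is read at a time at least $t_*:=(\theta_0\log(n/m)-C)_+$. So $D_v\ge Y_v(t_*)/2$. Since $\PP(Y_v(t_*)=j)\le e^{-t_*}$ for all $j$, we have $\EE Y_v(t_*)^{-1/2}\le3e^{-t_*/2}$. Hoeffding's inequality gives (a) outside an event of probability $e^{-cmh^2}$. \qed

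\section{Proof of Lemma \ref{lem:counts}}

We keep the notation of Appendix \ref{app:labels}. Partition $\cX$ into at most $Lh^{-d}$ cells of diameter at most $h$. Apply $(*)$ to all $\pm1$-valued functions that are constant on the cells. It shows that the cell frequencies of $X_1,\dots,X_m$ are within $Ch$ of their means in $\ell^1$. With Lemma \ref{lem:labels}(b), this gives the coupling.

The centres lie in a bounded part of a grid of mesh $h$. So there are at most $\exp(CK\log(1/h))\le\exp(Cmh^2)$ possible lists of centres. Fix a bracket and a list, and let $l_v^-$ be the label that this list assigns to $\xi_v^-$. This label and the stability of $v$ are functions of $(X_v,\zeta_v)$.

Condition on all the pairs $(X_v,\zeta_v)$. The parents $u_1,\dots,u_{2m}$ still follow \eqref{eq:rule}. So if $f(k,v)\in[-1,1]$ is determined by these pairs, then
\[
\sum_{m<k\le2m}\bigg(\sum_{v\le m}f(k,v)\frac{\one\{u_k=v\}}{\deg_{k-1}(v)}-\sum_{v\le m}f(k,v)\frac{\gamma(X_k,X_v)}{Z_k(X_k)}\bigg)
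\]
is a sum of martingale differences bounded by $2$. We apply $(*)$ over all brackets and lists, to two kinds of $f$. The first is $f(k,v)=\chi(l_k^-,l_v^-)$, for each of the $2^{K^2}\le\exp(Cmh^2)$ sign matrices $\chi$. The second is the indicator that $k$ or $v$ is unstable.

Now take the realized bracket and list, and put
\[
\overline M_{ij}:=\sum_{m<k\le2m}\ \sum_{v\le m}\one\{l_k=i,\ l_v=j\}\frac{\gamma(X_k,X_v)}{Z_k(X_k)} .
\]
The first kind of $f$ gives $\sum_{i,j}|M_{ij}-\overline M_{ij}|\le Cmh$ when both matrices are computed with the labels $l^-$. Pairs with an unstable node contribute at most $Cmh$ to $\overline M$, since $\gamma/Z_k\le C/m$. By the second kind of $f$, they also contribute at most $Cmh$ to $M$. So the same bound holds with the labels $l$.

Let $\pi'_i$ be the fraction of nodes in $(m,2m]$ with label $i$. The $l_v^-$ are i.i.d.\ for a fixed bracket and list. So $(*)$, applied over all sign vectors, and the bound on unstable nodes give $\sum_i|\pi'_i-\widehat\pi_i|\le Ch$.

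Put $\alpha_i:=\sum_{m<k\le2m}\one\{l_k=i\}/Z_k(X_k)\ge c\pi'_i$ and $B_{ij}:=\alpha_i\gamma(x_i,x_j)\widehat\pi_j$. Lemma \ref{lem:labels}(b) and (A1) give $\sum_{i,j}|\overline M_{ij}/m-B_{ij}|\le Ch$. Hence
\[
\sum_{i,j}|M_{ij}/m-B_{ij}|\le Ch .
\]
For nonzero nonnegative vectors $a,b$ we have $|b|\cdot\big|a/|a|-b/|b|\big|\le2|a-b|$. Apply this to the $i$th rows of $M/m$ and $B$. The latter has norm at least $c\pi'_i$ and normalizes to $(R_{ij}\widehat\pi_j)_j$. Truncation only reduces the error, so
\[
\pi'_i\sum_j\widehat\pi_j|\widehat R_{ij}-R_{ij}|\le C\sum_j|M_{ij}/m-B_{ij}| .
\]
This also holds when one of the two rows vanishes, because $\widehat R$ and $R$ are bounded. Sum over $i$, and replace $\pi'$ by $\widehat\pi$ at a cost of $Ch$. \qed

\section{Proof of Lemma \ref{lem:family}}

Choose $\frac12<\theta_1<\dots<\theta_{d+2}<1$. Since $\theta_0<\frac12$, there is a positive probability vector $(\pi_0,\dots,\pi_{d+2})$ with $\sum_j\pi_j\theta_j/(1-\theta_j)=1$. For $0\le i,j\le d+2$ put
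\[
p_j:=\frac{\pi_j}{1-\theta_j},\qquad z_j:=\theta_j-\theta_0(1-\theta_j)>0,\qquad\Gamma_{ij}:=z_iz_j+\one\{i=j\}\frac{\theta_0z_j}{p_j}.
\]
Then $\sum_jz_jp_j=1-\theta_0$, so $\sum_j\Gamma_{ij}p_j=z_i$. Moreover
\begin{equation}\label{eq:T0}
\mathcal T_0f(j):=\sum_i\frac{\pi_i\Gamma_{ij}}{z_i}f(i)=z_j\sum_i\pi_if(i)+\theta_0(1-\theta_j)f(j).
\end{equation}
In particular $\mathcal T_01(j)=\theta_j$. By \eqref{eq:T0} and induction, $\mathcal T_0^l1(j)$ is a polynomial in $\theta_j$ of degree exactly $l$. By Vandermonde's formula, the vectors $(\mathcal T_0^l1(i))_{1\le i\le d+2}$ with $0\le l\le d+1$ span $\mathbb R^{d+2}$.

Choose $b_1,\dots,b_{d+2}$ spanning $\mathbb R^d$ with $\sum_{i\ge1}p_ib_i=\sum_{i\ge1}\pi_ib_i/z_i=0$. This amounts to choosing $d$ independent vectors in $\mathbb R^{d+2}$ orthogonal to two given ones. Set $\beta_i:=\epsilon b_i$ for a small constant $\epsilon>0$.

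Let $Z=z_0$ and $\theta=\theta_0$ on $\cG$, and let $Z(i)=z_i$ and $\theta(i)=\theta_i$ at the anchors. The terms involving $\beta$ drop out of \eqref{eq:fixed}, by the two constraints and because $\cG$ is centred. The terms involving $\Delta$ drop out by \eqref{eq:moments}. This proves (A2). Condition (A1) holds because $|\Delta|\le h$ and distinct types are at distance at least $h$.

For (A3), let $\mathcal Tf(y):=\int\gamma^\omega(x,y)f(x)Z(x)^{-1}\pi(dx)$. For the path $F$ with $l$ edges rooted at an end, $t_F=\mathcal T^l1$. By \eqref{eq:moments}, $\mathcal T$ preserves the functions that are affine on $\cG$, and its action on them does not depend on $\omega$. The slope of $\mathcal T^{l+1}1$ on $\cG$ is
\[
\epsilon\sum_{i\ge1}\frac{\pi_i}{z_i}\,\mathcal T^l1(i)\,b_i=\epsilon\sum_{i\ge1}\frac{\pi_i}{z_i}\,\mathcal T_0^l1(i)\,b_i+O(\epsilon^2),
\]
uniformly in $h$. The sums on the right span $\mathbb R^d$ as $l$ runs from $0$ to $d+1$. So for a small fixed $\epsilon$, $|\Phi(y)-\Phi(y')|\ge c\rho(y,y')$ on $\cG$. Pairs involving an anchor are separated by $\theta$. \qed

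\section{Proof of Lemma \ref{lem:ball}}

Put $t:=c_0\kappa h$, and fix one $\sM_{\omega'}$ in the ball. Any $\sM_\omega$ in the ball is within $2t$ of it. So there are a coupling $\nu$ and a number $b\in t\mathbb Z\cap[-3L_0,3L_0]$ for which the integral in \eqref{eq:loss} is at most $4t$. Draw $f(x)$ from $\nu(\cdot\mid x)$, independently for each $x\in\cG$. Taking expectations shows that some map $f:\cG\to\cX$ satisfies
\[
\sum_{x\ne y\in\cG}\pi(x)\pi(y)\big|\log\gamma^\omega(x,y)-\log\gamma^{\omega'}(f(x),f(y))-b\big|\le4t .
\]
There are $\exp(O(S\log S))=2^{o(N)}$ pairs $(f,b)$.

If two sign matrices share a pair, the same weighted distance between their log-kernels is at most $8t$. Each sign in which they differ contributes at least $c\kappa h/N$, at the starting points of the two strings. So for small $c_0$ they differ in at most $N/20$ signs. A Hamming ball of that radius has at most $2^{0.3N}$ points, and $2^{0.3N+o(N)}\le2^{N/2}$. \qed

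\section{Proof of Lemma \ref{lem:normalizer}}

Work under $\PP_\omega$. Since $|\eta_k|\le h$, the conditional divergence of step $k$ of $\PP_\omega$ from step $k$ of $\QQ_\omega$ is
\begin{equation}\label{eq:stepKL}
\log c_k-\int\log(1+\eta_k)\,d\pi\le\int\eta_k^2\,d\pi .
\end{equation}
Let $N_k(y)$ count the half-edges of type $y\in\cG$ after step $k$. Then
\[
\eta_{k+1}(x)=\frac{\Gamma_{00}}{Z_{k+1}^0(x)}\sum_{y\in\cG}\Delta(x,y)N_k(y).
\]
We split $N_k$ into a smooth part, which $\Delta$ nearly annihilates, and a fluctuation of size $\sqrt k$.

Let $\lambda_k^0(y):=\int\gamma^0(x,y)Z_k^\omega(x)^{-1}\pi(dx)$. On the cube this function is positive and affine, with slope $O(1/k)$. By Lemma \ref{lem:family}, $k\lambda_k^0=\theta_0+O(e_k)$ there. Fix $\theta'\in(\theta_0,\frac12)$. Let $\sigma$ be the first $k\ge k_0$ such that $(k+1)\lambda_{k+1}^0$ exceeds $\theta'$ somewhere on the cube. It is a stopping time. By Proposition \ref{prop:conv} we can fix the constant $k_0$ so that $\PP_\omega(\sigma<\infty)\le0.01$.

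For $k\ge k_0$ put
\[
\overline N_k(y):=\frac{\pi_0}{|\cG|}\sum_{s=k_0+1}^k\ \prod_{t=s+1}^k(1+\lambda_t^0(y)),\qquad V_k:=N_k-\overline N_k .
\]
Let $k\le\sigma\wedge n$. Each product is at most $(k/s)^{\theta'}$, and its $q$th derivative is at most $(C\log n)^q(k/s)^{\theta'}$. So \eqref{eq:moments} gives $|\sum_y\Delta(x,y)\overline N_k(y)|\le Ch^{q+1}k(\log n)^q\le h$.

Let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^\cG$. The $\psi_a$ have disjoint supports and norm at most one, and $\omega\in\Omega$. So the matrix $\Delta$ has operator norm at most $3h\sqrt S\le3h\sqrt{|\cG|}$. Hence
\begin{equation}\label{eq:eta}
\Big(\int\eta_{k+1}^2\,d\pi\Big)^{1/2}\le\frac{Ch(\|V_k\|+1)}k .
\end{equation}

For $y\in\cG$,
\[
\lambda_{k+1}(y)-\lambda_{k+1}^0(y)=\Gamma_{00}\int\Delta(x,y)\Big(\frac1{Z_{k+1}^0(x)}-\frac{\eta_{k+1}(x)}{Z_{k+1}^\omega(x)}\Big)\pi(dx).
\]
By \eqref{eq:moments} and \eqref{eq:eta}, this is at most $C(1+h^2\|V_k\|)/k^2$ in absolute value. The attachment rule gives
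\[
\EE(V_{k+1}(y)\mid\cF_k)=(1+\lambda_{k+1}^0(y))V_k(y)+N_k(y)\big(\lambda_{k+1}(y)-\lambda_{k+1}^0(y)\big)+O(\pi(y)/k),
\]
where the last term accounts for loops. Since $\|N_k\|\le2k$, on $\{k<\sigma\}$ we have
\[
\|\EE(V_{k+1}\mid\cF_k)\|\le\Big(1+\frac{\theta'+Ch^2}k\Big)\|V_k\|+\frac Ck .
\]
The vector $\overline N_{k+1}$ is $\cF_k$-measurable and $\|N_{k+1}-N_k\|\le2$. So $V_{k+1}$ has total conditional variance at most $4$. Fix $\alpha\in(2\theta',1)$. Then $v_k:=\EE[\|V_k\|^2;\,k\le\sigma]$ satisfies
\[
v_{k+1}\le(1+\alpha/k+C/k^2)\,v_k+C,
\]
and therefore $v_k\le Ck$.

By \eqref{eq:stepKL}, \eqref{eq:eta} and the chain rule, the divergence of $\PP_\omega$ from $\QQ_\omega$ on $\cF_{\sigma\wedge n}$ is at most $Ch^2\log n=o(1)$. The event $B\cap\{\sigma\ge n\}$ belongs to $\cF_{\sigma\wedge n}$. Pinsker's inequality finishes the proof. \qed

\section{Proof of Lemma \ref{lem:KL}}

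\paragraph{Part (a).}
Let $j=q/2$, and write $D^{(j)}=D(D+1)\cdots(D+j-1)$. Under $\PP_\omega$, the process
\[
\deg_k(v)^{(j)}\Big/\prod_{t=v+1}^k(1+j\lambda_t(X_v)),\qquad k\ge v,
\]
is a martingale with bounded initial value. The event $B:=\{\sum_{k>m}e_k/k\le1\}$ has probability $1-o(1)$ by Proposition \ref{prop:conv}. On $B$, if $v>m$ and $X_v\in\cG$, the product up to time $n$ is at most $C(n/v)^{j\theta_0}$. Since $h^2=(m/n)^{\theta_0}$ and $j\theta_0>1$,
\[
\EE[W_n;B]\le m+C\sum_{v>m}(m/v)^{j\theta_0}\le Cm .
\]
Markov's inequality gives (a). The increments of $W$ are at most $2$, so $W_T\le C_1m+2$ always.

\paragraph{The posterior under $\PP_0$.}
The variables $E_k$ remove the denominators from the likelihood. This device is familiar from Bayesian computation \cite{CD12}. The value of $T$ is determined by the recorded parents and by which nodes are anchors. So given $\cO$, the types $X_1,\dots,X_T$ have law proportional to
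\[
\prod_{k\le T}\pi(X_k)\,\gamma^0(X_k,X_{u_k})\,e^{-E_kZ_k^0(X_k)}
\]
on the configurations compatible with $\cO$. By \eqref{eq:base}, each $\gamma^0(X_k,X_v)$ depends on at most one hidden grid position, and is affine in it. Hence this posterior is a product measure, which we call $\nu$.

Consider a grid node $v$, and let $D=\deg_T(v)$. Its marginal is proportional to $e^{\varphi}$ on $\cG$. Here $\varphi$ is a linear function plus at most $D$ terms $\log(\Gamma_{0i}+\langle\beta_i,x\rangle)$. So $\varphi$ is concave on the cube, and its derivatives of orders $2,\dots,q$ are at most $CD$ in absolute value. We claim that
\begin{equation}\label{eq:bv}
b_v:=\sup_y\big|\nu[\Delta(X_v,y)]\big|\le C\kappa h\min\big(1,(h^2D)^{q/2}\big).
\end{equation}

This is trivial unless $h\sqrt D\le1/(8q)$. In that case choose a multiple $s$ of $h$ between $1/(4\sqrt D)$ and $1/(2\sqrt D)$, so that $qh\le s/2$. Fix a string $a$, and put $g:=|\partial_1\varphi(x_a)|$. On the segment spanned by the string, $\varphi\le\varphi(x_a)+sg/2$ by concavity, and $|\partial_1\varphi|\le g+C\sqrt D$. Hence, on that segment,
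\[
|\partial_1^qe^{\varphi}|\le C(g+\sqrt D)^qe^{\varphi(x_a)+sg/2}\le CD^{q/2}e^{\varphi(x_a)+sg}\le CD^{q/2}\big(e^{\varphi(x_a+s\mathbf e)}+e^{\varphi(x_a-s\mathbf e)}\big).
\]
The last step is Taylor's formula with $Ds^2\le1$. The points $x_a\pm s\mathbf e$ lie in $\cG$, and each grid point occurs at most twice among them. Therefore
\[
\sum_a\Big|\sum_x\psi_a(x)e^{\varphi(x)}\Big|\le Ch^qD^{q/2}\sum_{x\in\cG}e^{\varphi(x)} .
\]
Since $|\sum_b\omega_{ab}\psi_b(y)|\le1$, this proves \eqref{eq:bv}. Anchor nodes have $b_v=0$. So
\begin{equation}\label{eq:sumb}
\sum_{v\le T}b_v\le C\kappa h\,W_T\le C\kappa hm .
\end{equation}

\paragraph{An inequality on forests.}
The parents define a forest on $\{1,\dots,T\}$, rooted at the nodes with loops. For these roots $\Delta_v=0$. Let $\Lambda:=\prod_{v\le T}(1+\Delta_v)$, and let $\tilde\nu$ have density $\Lambda/\nu[\Lambda]$ with respect to $\nu$. Write $\epsilon:=\kappa h\le\frac14$. We claim that
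\begin{equation}\label{eq:forest}
\log\nu[\Lambda]\le\sum_{v\le T}\tilde\nu\Big[\frac{\Delta_v}{1+\Delta_v}\Big]+10\,\epsilon\sum_{v\le T}b_v .
\end{equation}

We use the sum-product recursion. Write $w\to v$ if $w\ne v$ and $u_w=v$. Starting from the leaves, define
\[
F_v(x):=\prod_{w\to v}(1+\mu_w(x)),\qquad\mu_v(y):=\nu_v[\Delta(X_v,y)],
\]
where $\nu_v$ is the $\nu$-marginal of $X_v$, reweighted by $F_v$ and normalized. Summing out the leaves first gives $\nu[\Lambda]=\prod_v\nu[F_v(X_v)]$. It also shows that under $\tilde\nu$ a root $v$ has law $\nu_v$, and that for $w\to v$,
\begin{equation}\label{eq:cond}
\tilde\nu(X_w=x\mid X_v=y)=\frac{1+\Delta(x,y)}{1+\mu_w(y)}\,\nu_w(x).
\end{equation}

Let $a_v:=\sup|\mu_v|\le\epsilon$. Reweighting a probability measure by $e^f$ changes the mean of a function $\psi$ by at most $\sup|\psi|\sup|f|$. Indeed, the derivative of that mean along the weights $e^{tf}$ is a covariance. Thus $a_v\le b_v+2\epsilon\sum_{w\to v}a_w$. Each node has at most one parent, so summing over $v$ gives
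\[
\sum_va_v\le2\sum_vb_v .
\]

Nonnegativity of relative entropy gives
\[
\log\nu[F_v(X_v)]\le\nu_v[\log F_v]\le\sum_{w\to v}\nu_v[\mu_w].
\]
By \eqref{eq:cond}, the $\tilde\nu$-marginal of $X_v$ has density within $3\epsilon$ of $1$ with respect to $\nu_v$. Also $\mu_w\le\mu_w/(1+\mu_w)+2\epsilon a_w$. Therefore
\[
\nu_v[\mu_w]\le\tilde\nu\Big[\frac{\mu_w(X_v)}{1+\mu_w(X_v)}\Big]+5\epsilon a_w=\tilde\nu\Big[\frac{\Delta_w}{1+\Delta_w}\Big]+5\epsilon a_w,
\]
where the equality is \eqref{eq:cond} again. Summing over all $w\to v$ proves \eqref{eq:forest}.

\paragraph{Part (b).}
On $\cF_T$, the density of $\QQ_\omega$ with respect to $\PP_0$ is $\Lambda/\prod_{k\le T}c_k=\Lambda(1+O(n^{-2}))$, by \eqref{eq:ck}. The $E_k$ have the same conditional law under both measures. So the likelihood ratio of $\cO$ is $\nu[\Lambda](1+O(n^{-2}))$, and the posterior under $\QQ_\omega$ has density $1+O(n^{-2})$ with respect to $\tilde\nu$. By \eqref{eq:sumb} and \eqref{eq:forest}, the divergence in (b) is at most
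\[
\EE_{\QQ_\omega}\sum_{k\le T}\frac{\Delta_k}{1+\Delta_k}+C\kappa^2mh^2+O(n^{-1}).
\]
By the definition of $\QQ_\omega$,
\[
\EE_{\QQ_\omega}\Big(\frac{\Delta_k}{1+\Delta_k}\,\Big|\,\cF_{k-1}\Big)=\frac{c_k-1}{c_k}=O(n^{-3}).
\]
Since $\{k\le T\}\in\cF_{k-1}$, the first term is $O(n^{-2})$. As $mh^2\le CN$, part (b) follows. \qed

\end{document}
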